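# A Short Proof of a (2k−1)-Approximation for k-Anonymity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of making every row of a table identical to at least $k-1$ others by suppressing entries or generalizing them along given hierarchies. Each entry is charged in proportion to its level of generalization, and the total cost is to be minimized. Aggarwal et al. (2005) gave a polynomial-time algorithm for this problem with approximation ratio $\max\{2k-1,3k-5\}$. We give a shorter, self-contained proof of their theorem, which yields the ratio $2k-1$ for every $k\ge2$ and every alphabet. Their case-by-case decomposition of a spanning forest is replaced by one cutting rule and one induction. The point is to let two clusters share a subtree, provided a subtree at least as heavy is there to pay for it.

**Keywords:** Anonymity, Approximation Algorithms, Tree Partitioning

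## 1. Introduction

Removing the names from a table of personal records does not make it safe to publish. Attributes such as year of birth and postcode, called *quasi-identifiers*, can be matched against public lists to recover the names. The $k$-Anonymity model (Samarati, 2001; Sweeney, 2002) guards against this by coarsening the entries until each row agrees with at least $k-1$ others on all quasi-identifiers. Here is an example with $k=2$.

| Born | Postcode | Born (released) | Postcode (released) |
|---|---|---|---|
| 1981 | 60614 | 1980–89 | 6061\* |
| 1984 | 60615 | 1980–89 | 6061\* |
| 1990 | 02139 | 1990 | 021\*\* |
| 1990 | 02142 | 1990 | 021\*\* |

Coarser data is less useful, so one wants to coarsen as little as possible. This is NP-hard (Meyerson and Williams, 2004). The main theorem of Aggarwal, Feder, Kenthapadi, Motwani, Panigrahy, Thomas, and Zhu (2005) is that the optimum can be approximated within a factor $\max\{2k-1,3k-5\}$ in polynomial time, even when $k$ is part of the input. We give a simpler proof of that theorem, and obtain the factor $2k-1$ along the way.

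## 2. Model and Results

We use the model of Aggarwal et al. (2005). The input has $n$ rows, $m$ quasi-identifying attributes and an integer $k$ with $2\le k\le n$. Rows with equal entries are counted separately. Attribute $j$ comes with a hierarchy of partitions of its domain, at levels $0,1,\dots,l_j$, where $l_j\ge1$. Level $0$ consists of singletons, level $l_j$ has a single class, and each level refines the next.

A solution chooses a level $h(a,j)$ for each row $a$ and attribute $j$, and releases the class of that entry at that level. It is *$k$-anonymous* if each released row is identical to at least $k-1$ others.

**k-Anonymity with Generalization:** *Find a $k$-anonymous solution that minimizes the cost $\sum_a\sum_j h(a,j)/l_j$.*

Let $OPT$ be the minimum cost. Suppression of entries is the special case in which every $l_j$ equals $1$.

For a nonempty set $C$ of rows, let $h_C(j)$ be the lowest level at which all entries of $C$ in column $j$ lie in one class. Using these levels makes the rows of $C$ identical, at a price of
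$$\mathrm{cost}(C)=|C|\sum_j h_C(j)/l_j .$$
So it suffices to partition the rows into *clusters* of size at least $k$ and small total cost.

We find such a partition, of cost at most $(2k-1)\,OPT$, in polynomial time (Theorem 5). This equals the guarantee of Aggarwal et al. (2005, Theorem 5) for $k\le4$ and improves it for $k\ge5$. We do not revisit their hardness result or their special algorithms for $k=2,3$.

Earlier, Meyerson and Williams (2004) had obtained the ratio $O(k\log k)$ for suppression, in time exponential in $k$. Ratios of $O(\log k)$ came later (Park and Shim, 2007; Gionis and Tassa, 2009), but those algorithms are not polynomial when both $k$ and $m$ are unbounded; see also Chakaravarthy, Pandit, and Sabharwal (2010). To get polynomial time for all $k$, Gionis and Tassa adapt the algorithm of Aggarwal et al.

The simplest earlier proof of the ratio $\max\{2k-1,3k-5\}$ that we know is the original one. It builds a light spanning forest and breaks up its trees. To break a tree, it walks towards a balanced vertex, with a separate lemma to show that the walk ends. It then cuts by one of four rules, three of which insert a copy of a vertex, and repeats on the pieces. We keep the graph, the charging argument and the forest of that paper, the last in a one-pass form, and reprove what we need. We replace the whole decomposition.

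Our cutting rule is the standard bottom-up one, used for instance for tree covers (Even, Garg, Könemann, Ravi, and Sinha, 2004) and recently for Steiner trees (arXiv:2612.27841, Lemma 4.1). On its own it can leave an undersized group, and merging that group into the last cluster gives only the ratio $3k-3$. Dividing the vertices of one subtree among several groups is also a familiar device in capacitated network design (Jothi and Raghavachari, 2005). Our contribution is the comparison of weights that disposes of the undersized group in one line. We have not found this argument, or the ratio $2k-1$ for general $k$, in the literature.

Section 3 contains the algorithm and the complete proof. Section 4 closes with an open question.

## 3. Algorithm for General k-Anonymity

**Construction of Graph.** Let $G$ be the complete graph on the rows, with edge weights $w(a,b)=\sum_j h_{\{a,b\}}(j)/l_j$. Write $W(T)$ for the total weight of a subgraph $T$.

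**Observation 1** *If a tree $T$ in $G$ contains all rows of $C$, then $\mathrm{cost}(C)\le|C|\,W(T)$.*

To see this, fix $j$ and let $r$ be the largest value of $h_{\{a,b\}}(j)$ on an edge of $T$, or $0$ if there are no edges. At level $r$ the two ends of every edge lie in one class, so all vertices of $T$ do. Hence $h_C(j)\le r\le\sum_{(a,b)\in E(T)}h_{\{a,b\}}(j)$. Now divide by $l_j$ and sum over $j$.

**Definition 2 (Charge)** *Fix an optimal solution $h^*$. The* charge *of row $a$ is $\sum_j h^*(a,j)/l_j$.*

The charges sum to $OPT$. If $h^*$ makes rows $a$ and $b$ identical, then each class released for $a$ contains the corresponding entry of $b$. In that case $w(a,b)$ is at most the charge of $a$.

**Outline of the Algorithm:**

1. Find a spanning forest of weight at most $OPT$ whose trees have at least $k$ vertices each.
2. Partition the vertices of each tree $T$ into clusters of total cost at most $(2k-1)W(T)$.

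### 3.1 Algorithm for Building a Light Forest

**Algorithm FOREST**

Start with no edges and visit each row $u$ once, in any order. If the current component of $u$ has fewer than $k$ vertices, add a lightest edge from $u$ to a vertex outside that component.

**Lemma 3** FOREST *produces a spanning forest of weight at most $OPT$ in which every tree has at least $k$ vertices.*

**Proof** Each new edge joins two components, so the result is a forest. If a final tree had $t<k$ vertices, each of them would have added an edge when visited. This would give $t$ edges in a tree on $t$ vertices, which is impossible.

At least $k$ rows, counting $u$, are identical to $u$ under $h^*$. When $u$ adds an edge, one of them lies outside its component, so the edge weighs at most the charge of $u$. Each row adds at most one edge, so the total weight is at most $OPT$. ■

### 3.2 Algorithm for Cutting a Tree into Clusters

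The input is a tree $T$ and a set $S$ of at least $k$ of its vertices, the rows still to be clustered. The other vertices of $T$ serve only as connectors.

**The Cut.** Root $T$ anywhere, and let $v$ be a deepest vertex whose subtree contains at least $k$ rows of $S$. Collect these rows in batches: first $v$ itself, if it is in $S$, and then the rows of $S$ in the subtree of one child of $v$ at a time. Stop as soon as at least $k$ rows have been collected. Since $k\ge2$, this happens at a child.

The last batch has fewer than $k$ rows by the choice of $v$. The earlier batches together have fewer than $k$ rows by the stopping rule. Each of these two sets lies in a tree consisting of $v$, the child subtrees concerned, and the edges joining them to $v$. Name the two sets $X,Y$ and their trees $T_X,T_Y$ **so that $T_Y$ is no heavier than $T_X$**.

Let $Z=S\setminus(X\cup Y)$. It lies in the tree $T_Z$ obtained from $T$ by deleting the child subtrees we visited. The trees $T_X,T_Y,T_Z$ all contain $v$, and they partition the edges of $T$. Writing $x,y,z$ for their weights, we have
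$$|X|,|Y|\le k-1,\qquad |X|+|Y|\ge k,\qquad y\le x,\qquad x+y+z=W(T).\tag{1}$$

**Algorithm CLUSTER$(T,S)$**

1. If $|S|\le2k-1$, output $S$ and stop.
2. Make the cut. If $|Z|\ge k$, output $X\cup Y$ and call CLUSTER$(T_Z,Z)$.
3. Otherwise, add rows of $Y$ to $X$ to form a set $C$ of exactly $k$ rows, and output $C$ and $S\setminus C$.

**Lemma 4** CLUSTER *partitions $S$ into clusters of size between $k$ and $2k-1$, with total cost at most $(2k-1)W(T)$.*

**Proof** We use induction on $|S|$ and bound the cost of each cluster by Observation 1. Step 1 is immediate.

In Step 2, the cluster $X\cup Y$ has between $k$ and $2k-2$ rows and lies in the tree $T_X\cup T_Y$. It costs at most $(2k-2)(x+y)$. By induction, the clusters of $Z$ have the required sizes and cost at most $(2k-1)z$.

In Step 3, the set $C$ exists by (1) and lies in $T_X\cup T_Y$. Each of $X,Y,Z$ has at most $k-1$ rows, so $2k\le|S|\le3k-3$. Thus $S\setminus C$ has between $k$ and $2k-3$ rows, and it lies in the tree $T_Y\cup T_Z$. The two clusters cost at most
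$$k(x+y)+(2k-3)(y+z)\;\le\;(2k-2)x+(2k-1)y+(2k-3)z\;\le\;(2k-1)W(T),$$
where the two sides of the first inequality differ by $(k-2)(x-y)\ge0$. ■

**Theorem 5** *For every $k\ge2$ and every alphabet, $k$-Anonymity with Generalization can be approximated within a factor $2k-1$, and hence within $\max\{2k-1,3k-5\}$, in time polynomial in the input size, with $k$ part of the input.*

**Proof** Run FOREST, and then CLUSTER$(T,V(T))$ on each of its trees $T$. By Lemmas 3 and 4, all clusters have at least $k$ rows, and their total cost is at most $(2k-1)\sum_TW(T)\le(2k-1)\,OPT$.

The graph $G$ is built in polynomial time. Each of the $n$ visits in FOREST takes $O(n)$ operations, as does each of the at most $n/k$ calls of CLUSTER. So the partition is found in $O(n^2)$ further operations. ■

The proof also covers the two extensions noted by Aggarwal et al. (2005). If the attributes have nonnegative weights, multiply the $j$th term of every cost, edge weight and charge by the weight of attribute $j$. If a row may be deleted at the price of suppressing all its entries, then the charge of a deleted row is at least the weight of every edge, so Lemma 3 still holds.

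**Why Sharing Helps.** The two clusters of Step 3 both use $T_Y$. Without such sharing, clusters of size $3k-5$ cannot be avoided. For $k\ge3$, take a center with three paths of $k-2$ vertices attached, so that there are $3k-5$ vertices in all. Any subtree with at least $k$ vertices uses two of the three edges at the center. No two such subtrees are edge-disjoint, so an edge-disjoint decomposition must leave this tree whole.

**A Variant with Ratio $2k$.** If the ratio $2k$ is enough, Steps 2 and 3 merge into one. After every cut, output the $k$-row set $C$ of Step 3 and recurse on $(T_Y\cup T_Z,\,S\setminus C)$. The cluster costs at most $k(x+y)\le2kx$, and the tree loses weight $x$. This is already within $3k-5$ for all $k\ge5$.

## 4. Conclusion and further research directions

A one-pass forest and a single induction give a $(2k-1)$-approximation for $k$-Anonymity with Generalization.

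The constant in Lemma 4 is best possible. Under suppression, take the zero vector and the $2k-2$ unit vectors of $\{0,1\}^{2k-2}$, joined in a star $T$ centered at zero. These $2k-1$ rows must form one cluster, of cost exactly $(2k-1)W(T)$. This example limits only comparisons with the weight of the tree, and not comparisons with $OPT$.

Aggarwal et al. (2005) showed that algorithms which see only $G$ cannot achieve a ratio of $o(k)$. Whether some other polynomial-time algorithm can do so was raised by Chakaravarthy et al. (2010), and to our knowledge remains open.
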